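# Trading Server Memory for Helper Users in Distributed Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated server that may later have to subtract some users' contributions from its model must keep a record of training. Lang, Helvits and Shlezinger compress this record, and leave open the removal of groups and the use of remaining users as helpers. We study how small the record can be when both are allowed. A uniformly random group of $r$ out of $U$ users is removed, and the server may then adaptively contact $k$ others. We assume bounded accumulated updates, in an asymptotic regime where $k+r$ is small relative to $U$ and the number $M$ of parameters is large relative to $U(k+r)/r$. When $k/r$ is an integer or tends to infinity, reproducing the subtracted model with a fixed normalized squared error $D\le0.284$ takes
$$(1+o(1))\,\frac{r}{k+r}\cdot\frac{UM}{2}\log_2\frac1D$$
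bits of post-training storage, for any number of rounds. The main part is the lower bound, which covers nonlinear schemes and also applies to approximating the retrained model. With less memory the law changes: if $r$ and $k/r$ both tend to infinity, the removable fraction of the error is proportional to the square root of the storage, up to a transition at $D\approx0.285$.

**Index Terms:** Federated unlearning, rate-distortion theory, side information, direct-sum theorems.

## I. Introduction

Federated learning [2] builds one model from the updates of many users. Long after training, some of them may withdraw their consent or turn out to be malicious. The server must then remove their contributions without their cooperation, and it has to prepare for this before it knows who they are.

The usual preparation is to archive the updates, as in FedEraser [3] and FedRecover [4]. Coded sharding [5] moves the archive onto the users. Memory-efficient distributed unlearning (MEDU) [1] keeps it at the server and reduces it by user sampling, thresholding and lattice quantization. The analysis in [1] bounds the storage and distortion of that scheme, with no converse. Its discussion proposes two extensions: removing several users at once, and letting other users assist.

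Rules for choosing assisting users have since been proposed [6]. Memory requirements for unlearning are studied in [7]–[9], in models where the decoder receives information about the departing data and cannot query the remaining data. These works do not quantify how much memory a helper replaces.

The closest results come from data structures and coding. Recovering one hidden symbol from stored advice and $k$ other symbols is Yao's box problem [10]; see also [11] and index coding [12]. There the right answer is one parity per $k+1$ symbols. For groups, Rawat, Mazumdar and Vishwanath [13, Cor. 1] show that if any $r$ code symbols can be recovered exactly from $k\ge r$ others, then a fraction at least $r/(k+r)$ of the code is redundancy.

Unlearning asks for much less. It needs only the *sum* of the $r$ missing updates, approximately and on average. The argument of [13] gains $r$ equations from each request. A sum supplies one equation, so the same counting yields only $1/(k+r)$, even for exact recovery. This leaves room for a further $r$-fold saving in memory. We show that there is no such saving.

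Under the assumptions of Section IV-A, our contributions are the following.

- **Lower bound.** We prove a direct-sum theorem for approximate sums. It holds for arbitrary encoders and adaptively chosen helpers, and it allows $r$ to grow with $U$.
- **Matching scheme.** Parities over random blocks, compressed by Wyner–Ziv coding [14], attain the bound with its leading constant for $D\le0.284$, when $k/r$ is an integer or diverges.
- **Phase transition.** When $r$ and $k/r$ both diverge, we find the whole memory–distortion curve. Below an explicit memory threshold, it is optimal to leave some users unprotected.

The scheme combines classical ingredients. The cases $k=0$ and $r=1$ of the lower bound adapt known arguments. The new step is the lower bound for groups with helpers.

Section II sets up the problem and Section III describes the scheme. Section IV states the results, Section V evaluates them numerically, and Section VI concludes. Proofs are in the Appendix.

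Vectors are bold and sets are calligraphic. We write $[U]=\{1,\dots,U\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats.

## II. System Model

### A. Distributed Learning

As in [1], a server trains $\boldsymbol w\in\mathbb R^M$ from an initial point $\boldsymbol w_0$. In round $t=0,\dots,T$, user $u$ sends a stochastic gradient $\boldsymbol g_t^u$ of its loss $\mathcal L_u$. The server sets $\boldsymbol w_{t+1}=\boldsymbol w_t-\frac{\eta_t}{U}\sum_u\boldsymbol g_t^u$, where $\eta_t>0$. The *accumulated updates* and their mean are
$$\boldsymbol s_u:=\sum_{t=0}^T\eta_t\boldsymbol g_t^u,\qquad \bar{\boldsymbol s}:=\frac1U\sum_u\boldsymbol s_u=\boldsymbol w_0-\boldsymbol w_{T+1}.$$

### B. Distributed Unlearning

*1) Unlearning task.* A request is a set $\mathcal S\subset[U]$ of $r\ge1$ users. The subtraction rule of [1, Eq. (6)], applied to this group, gives
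$$\boldsymbol w'_{\mathcal S}:=\boldsymbol w_0-\frac1{U-r}\sum_{u\notin\mathcal S}\boldsymbol s_u=\boldsymbol w_{T+1}+\frac1{U-r}\sum_{u\in\mathcal S}(\boldsymbol s_u-\bar{\boldsymbol s}).\tag{1}$$
The train-from-scratch model $\boldsymbol w^\star_{\mathcal S}$ is obtained by repeating the training without $\mathcal S$.

*2) Storage and helpers.* We allow the following class of schemes.

**Definition 1.** A *$(B,k)$-scheme* consists of an encoder and a decoder. They share free randomness, independent of the training and of the request.

- The encoder maps the whole training record to $B$ bits.
- The decoder receives these bits, the request $\mathcal S$, and the exact vectors $\boldsymbol w_0$ and $\boldsymbol w_{T+1}$.
- It contacts at most $k$ *helpers* outside $\mathcal S$, choosing each on the basis of everything seen so far. A helper reveals its loss and its own updates.
- It outputs a model $\hat{\boldsymbol w}_{\mathcal S}$.

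MEDU is such a scheme, with $k=0$ and $r=1$.

*3) Distortion.* Let $\rho$ be a bound on every $\|\boldsymbol s_u\|$. For a fixed training run, the distortion is
$$D:=\frac{(U-r)^2}{r\rho^2}\,\mathbb E\|\hat{\boldsymbol w}_{\mathcal S}-\boldsymbol w'_{\mathcal S}\|^2.\tag{2}$$
The expectation is over the shared randomness and a uniformly random request. This is the compression error of [1, Thm. IV.1], scaled so that ignoring the request gives $D\le1$. We write $D_{\rm opt}$ for the infimum over $(B,k)$-schemes of the worst distortion over runs obeying the bound. By rescaling, we take $\rho=1$ from now on.

## III. Parity-Coded Unlearning

The scheme uses $J$ blocks of $n$ users, where $nJ\le U$, and $b=\lfloor B/J\rfloor$ bits per block. It also has two constants $N,\tau>0$.

### A. Encoder

**E1. Grouping.** Order the users uniformly at random and cut the first $nJ$ positions into $J$ blocks.

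**E2. Accumulation.** During training, each user maintains its own $\boldsymbol s_u$. For each block, the server maintains the sum $\boldsymbol y$ of its members' accumulated updates.

**E3. Binned quantization.** When training ends, do the following independently for each block.

1. Draw a homogeneous Poisson process in $\mathbb R^M$ with $M$ expected points per ball of radius $\sqrt N$.
2. Give its points independent uniform $b$-bit labels.
3. Choose a uniformly random point of the process within distance $\sqrt N$ of $\boldsymbol y$, and store only its label. If there is no such point, store any label.

### B. Decoder

**D1. Helper selection.** Call $u\in\mathcal S$ *eligible* if it lies in a block with no other member of $\mathcal S$. Going through the blocks in order, *serve* each eligible user by contacting the other $n-1$ members of its block, as long as the budget $k$ permits.

**D2. Decoding with side information.** For a served user $u$, the helpers' accumulated updates add up to $\boldsymbol y-\boldsymbol s_u$. Look for points carrying the stored label within distance $\sqrt{1+N+2\tau}$ of this vector. If there is exactly one, subtract $\boldsymbol y-\boldsymbol s_u$ from it to obtain $\hat{\boldsymbol s}_u$. Otherwise set $\hat{\boldsymbol s}_u=\boldsymbol 0$.

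**D3. Model correction.** With $\lambda=1/(1+N)$, output
$$\hat{\boldsymbol w}_{\mathcal S}=\boldsymbol w_{T+1}+\frac{\lambda}{U-r}\sum_{u\text{ served}}(\hat{\boldsymbol s}_u-\bar{\boldsymbol s}).\tag{3}$$

## IV. Theoretical Evaluation

### A. Assumptions

Put $h:=(k+r)/r$. We consider sequences of problems with $U\to\infty$ that satisfy the following.

- **A1.** Every accumulated update has norm at most $\rho$.
- **A2.** $k+r=o(U)$, $\;h\ln U=o(U)$, and $hU=o(M)$.
- **A3.** The normalized memory $(2\ln2)\,hB/(UM)$ converges to some $z\in(0,\infty)$.

Gradient clipping enforces A1. Assumption A2 holds, for example, if $(k+r)\ln U=o(U)$ and $M\ge U^2$. The losses need not be convex, and $T$ and the step sizes are arbitrary.

Let $z_0\approx1.2564$ be the positive solution of $e^{z_0}=1+2z_0$, so that $e^{-z_0}\approx0.2847$. Define
$$\Phi(z):=\begin{cases}1-(1-e^{-z_0})\sqrt{z/z_0},&0\le z\le z_0,\\ e^{-z},&z\ge z_0.\end{cases}\tag{4}$$

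### B. Compression Analysis

**Theorem 1.** Assume A1–A3.

1. If $r$ divides $k$, or if $k/r\to\infty$, then $\limsup D_{\rm opt}\le e^{-z}$.
2. If $r\to\infty$ and $k/r\to\infty$, then $\limsup D_{\rm opt}\le\Phi(z)$.

*Proof:* See Appendix A. ∎

A coalition of malicious users is not a random group, and its updates may be aligned. Replacing the shrinkage in (3) by a reweighting handles this case.

**Proposition 1.** Under the hypotheses of Theorem 1(1), there are $(B,k)$-schemes with distortion at most $1/(e^z-1)+o(1)$ on *every* fixed request. Here the expectation in (2) is over the shared randomness only.

*Proof:* See Appendix A. ∎

### C. Lower Bound

Our main result is the converse.

**Theorem 2.** Under A1–A3,
$$\liminf D_{\rm opt}\ge\Phi(z).$$
If $r=1$ or $k=0$, then $\liminf D_{\rm opt}\ge e^{-z}$. Both statements remain true when $\boldsymbol w'_{\mathcal S}$ is replaced by $\boldsymbol w^\star_{\mathcal S}$ in (2).

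*Proof:* See Appendix B. ∎

The hard instances have smooth losses and satisfy the learning assumptions AS3–AS5 of [1]. A bound for random requests also applies to the worst request.

**Corollary 1.** Assume A1 and A2, and suppose that $r$ divides $k$ or $k/r\to\infty$. For fixed $0<D\le e^{-z_0}$, the least storage that achieves distortion $D$ is
$$\boxed{B=(1+o(1))\,\frac{r}{k+r}\cdot\frac{UM}{2}\log_2\frac1D\ \text{ bits}.}\tag{5}$$
If $r=1$ or $k=0$, this holds for every fixed $D\in(0,1)$. If $r\to\infty$, $k/r\to\infty$ and A3 holds, then $D_{\rm opt}\to\Phi(z)$.

*Proof:* Combine Theorems 1 and 2. The functions $\Phi(z)$ and $e^{-z}$ are continuous and strictly decreasing, and $D_{\rm opt}$ is nonincreasing in $B$. ∎

For worst-case requests, Proposition 1 places the least storage between (5) and the same expression with $1+1/D$ in place of $1/D$.

### D. Discussion

Without helpers, the optimum is $\frac12\log_2(1/D)$ bits per parameter per user. The record of MEDU, in contrast, grows linearly with $T$ [1, Eq. (17)]. In the range of (5), helpers divide the optimum by exactly $1+k/r$. The scheme attaining it estimates the removed updates one at a time, so needing only their sum brings no first-order saving.

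Groups do have an advantage when memory is scarce, because their members share the helper budget. The server can protect a fraction $\theta$ of the users with blocks that are $1/\theta$ times larger. This multiplies the number of parities by $\theta^2$, which explains the square root in (4).

The upper bounds have the following limits.

- They count the memory kept after training. During training the server holds $J$ unquantized sums, so the scheme is not a round-by-round quantizer in the sense of [1]. The lower bound covers both kinds of encoder.
- Each user keeps one vector, and helpers must be honest and reachable.
- The Poisson code uses ideal shared randomness and is not computationally efficient.
- The scheme approximates $\boldsymbol w'_{\mathcal S}$. It does not reduce the gap between $\boldsymbol w'_{\mathcal S}$ and $\boldsymbol w^\star_{\mathcal S}$.

We do not determine the exact tradeoff when $k+r$ is proportional to $U$, or when $k/r$ is bounded and not an integer. For $z<z_0$, it is determined only in the cases listed in Corollary 1.

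## V. Numerical Illustration

Table I evaluates the limits in Corollary 1. The entries are values of the formulas, not simulations.

**Table I.** Limiting optimal distortion.

| Normalized memory $z$ | 0.05 | 0.25 | 1 | $z_0$ | 4.61 |
|---|---|---|---|---|---|
| $r=1$ or $k=0$ | 0.951 | 0.779 | 0.368 | 0.285 | 0.010 |
| $r\to\infty$ and $k/r\to\infty$ | 0.857 | 0.681 | 0.362 | 0.285 | 0.010 |

For $D=0.01$, a server acting alone needs $3.32$ bits per parameter per user. With nine helpers per removed user, it needs $0.332$.

## VI. Conclusions

We characterized the tradeoff between server memory and helper users in subtraction-based unlearning, for large models and small groups. In the range of (5), memory is inversely proportional to one plus the number of helpers per removed user, and block parities are optimal among all adaptive, nonlinear schemes. For large groups with many helpers per member, a square-root law takes over below an explicit memory threshold.

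## Appendix

### A. Proofs of Theorem 1 and Proposition 1

The following is a worst-case form of Wyner–Ziv binning. All lemmas are proved in Appendix C.

**Lemma 1.** Suppose $\liminf b/M>\frac12\log_2(1+1/N)$, and take $\tau$ small enough. Conditionally on the grouping and the request, every served user has
$$\hat{\boldsymbol s}_u=\boldsymbol s_u+\boldsymbol\zeta_u+\boldsymbol f_u.$$
The $\boldsymbol\zeta_u$ are independent and uniform on the ball of radius $\sqrt N$. Moreover, $\mathbb E\|\boldsymbol f_u\|^2\le e^{-\Omega(M)}$, uniformly over runs.

Since $r\le M$ eventually, the terms $\boldsymbol f_u$ change the distortion by $o(1)$. We omit them below.

*1) Proving Theorem 1.* List the request in uniformly random order as $(u_1,\dots,u_r)$. Let $A_j$ indicate that $u_j$ is served, and put $\alpha=\frac1r\sum_j\mathbb EA_j$.

The indicators depend only on the positions of the $u_j$ in E1. Those positions are independent of the identities $(u_1,\dots,u_r)$. For $\boldsymbol v_u=\boldsymbol s_u-\bar{\boldsymbol s}$, we have $\mathbb E\|\boldsymbol v_{u_j}\|^2\le1$. Since $\sum_u\boldsymbol v_u=\boldsymbol 0$, we also have $\mathbb E\langle\boldsymbol v_{u_i},\boldsymbol v_{u_j}\rangle\le0$ for $i\ne j$.

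By (1) and (3),
$$(U-r)(\boldsymbol w'_{\mathcal S}-\hat{\boldsymbol w}_{\mathcal S})=\sum_j(1-\lambda A_j)\boldsymbol v_{u_j}-\lambda\sum_jA_j\boldsymbol\zeta_{u_j}.$$
The weights $1-\lambda A_j$ are nonnegative, and $(1-\lambda)^2+\lambda^2N=N/(1+N)$. Hence
$$D\le1-\alpha+\alpha\frac N{1+N}+o(1).\tag{6}$$

For part 1, take $n=\lfloor h\rfloor$ and $J=\lfloor U/n\rfloor$. Then $n\sim h$ and $b/M\to z/(2\ln2)$, so Lemma 1 allows any $N$ with $N/(1+N)>e^{-z}$. Since $r(n-1)\le k$, all eligible users are served. Thus $1-\alpha\le n/U+rn/(U-1)\to0$, and (6) gives the claim.

For part 2, we may assume $z<z_0$. Take
$$\theta=\sqrt{z/z_0},\qquad n=\lceil h/\theta\rceil,\qquad J=\lfloor\theta U/n\rfloor.$$
Then $b/M\to z_0/(2\ln2)$, so $N/(1+N)$ can be arbitrarily close to $e^{-z_0}$.

The number of requested users lying in blocks is hypergeometric, with mean $(\theta+o(1))r$ and variance at most $r$. In expectation, at most $r^2n/(U-1)=o(r)$ of them share a block with another requested user. The budget suffices for $\lfloor k/(n-1)\rfloor=(\theta+o(1))r$ users. Therefore $\alpha\to\theta$, and (6) gives $1-\theta+\theta e^{-z_0}=\Phi(z)$. ∎

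*2) Proving Proposition 1.* Fix the request and use the parameters of part 1. Estimate $\sum_{u\in\mathcal S}\boldsymbol s_u$ in (1) by $\alpha^{-1}\sum_jA_j\hat{\boldsymbol s}_{u_j}$. Here
$$\alpha=\frac{nJ}U\prod_{i=1}^{n-1}\Big(1-\frac{r-1}{U-i}\Big)\to1.$$
For $r\ge2$,
$$\Pr[A_2=1\mid A_1=1]=\frac{n(J-1)}{U-n}\prod_{i=1}^{n-1}\Big(1-\frac{r-2}{U-n-i}\Big).$$
The leading fractions differ by $O(n/U)$. Corresponding factors in the products differ by $O(1/U)$, because $rn=o(U)$. So $|\mathrm{Cov}(A_i,A_j)|=O(n/U)$ for $i\ne j$.

The distortion is therefore at most
$$\frac{1-\alpha}{\alpha}+O\Big(\frac{rn}U\Big)+\frac N\alpha+o(1)=N+o(1).$$
Let $N$ decrease to $1/(e^z-1)$ sufficiently slowly. ∎

### B. Proof of Theorem 2

We reveal the helpers together with a random set of other users, as in cell sampling [15]. We then show that both the error and the helper budget split among the $r$ removed users. The second split uses superadditivity of information, as in [16], after fixing a small set of users, as in presampling [17].

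#### 1) Hard instances

Let $\boldsymbol w_0=\boldsymbol 0$, $d=M-1$ and $\gamma=1/U$. Draw $\boldsymbol x_1,\dots,\boldsymbol x_U$ independently and uniformly from the unit ball of $\mathbb R^d$, and let $\boldsymbol X$ be the matrix with these columns. Put
$$\boldsymbol s_u=\big(\gamma,\sqrt{1-\gamma^2}\,\boldsymbol x_u\big),\qquad \mathcal L_u(\boldsymbol w)=\eta_0^{-1}\chi\big(w^{(1)}/\gamma\big)\langle\boldsymbol s_u,\boldsymbol w\rangle.$$
Here $w^{(1)}$ is the first coordinate, and $\chi$ is a smooth function equal to $1$ near $0$ and to $0$ near $-1$. Users send exact gradients.

The first gradient of user $u$ is $\boldsymbol s_u/\eta_0$. Whichever users take part, round $0$ moves the first coordinate to $-\gamma$, and all later gradients vanish. Thus the accumulated updates are the $\boldsymbol s_u$, and $\boldsymbol w^\star_{\mathcal S}=\boldsymbol w'_{\mathcal S}$. Assumptions AS3–AS5 of [1] hold with constants independent of $T$.

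The trained model is equivalent to $\boldsymbol\sigma=\sum_u\boldsymbol x_u$, and contacting $u$ is equivalent to reading $\boldsymbol x_u$. Let $W$ consist of the stored string and $\boldsymbol\sigma$. By (1), the output determines an estimate $\hat{\boldsymbol y}_{\mathcal S}$ of $\sum_{u\in\mathcal S}\boldsymbol x_u$. The distortion averaged over $\boldsymbol X$ is at least $(1-\gamma^2)\Delta$, where
$$\Delta:=\frac1r\,\mathbb E\Big\|\hat{\boldsymbol y}_{\mathcal S}-\sum_{u\in\mathcal S}\boldsymbol x_u\Big\|^2.$$

All bounds below are uniform over deterministic schemes, so we fix the shared randomness. By adding unused contacts, we may assume that the helper set $\mathcal K(\mathcal S)$ has exactly $k$ members. This set may depend on $\boldsymbol X$.

#### 2) Auxiliary results

For each $\mathcal A\subseteq[U]$ and $u\notin\mathcal A$, let $\hat{\boldsymbol x}_u(\mathcal A)$ be a measurable function of $W$ and $\boldsymbol x_{\mathcal A}=(\boldsymbol x_v)_{v\in\mathcal A}$. Write $\boldsymbol e_u(\mathcal A)=\boldsymbol x_u-\hat{\boldsymbol x}_u(\mathcal A)$. Define the accuracy score
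$$\ell(\boldsymbol v):=\min\big\{\ln U,\ \max\{0,-\ln\|\boldsymbol v\|^2\}\big\},$$
which satisfies
$$\min\{1,\|\boldsymbol v\|^2\}\ge e^{-\ell(\boldsymbol v)}-1/U.\tag{7}$$
For any $\mathcal A\subseteq[U]$, put
$$\psi_u(\mathcal A):=\max_{\mathcal A'\subseteq\mathcal A\setminus\{u\}}\ell(\boldsymbol e_u(\mathcal A')),\qquad \Psi:=\max_\pi\sum_u\psi_u(\{v:v\text{ precedes }u\text{ in }\pi\}),$$
where $\pi$ ranges over orderings of the users. For every $\boldsymbol X$, the set function $\psi_u$ is nondecreasing.

**Lemma 2 (memory budget).** For any choice of predictors, $\frac hU\mathbb E\Psi\le z+o(1)$.

Let $\mathcal R_q$ denote a random set that contains each user independently with probability $q$.

**Lemma 3 (tail bound).** Let $\psi$ be a nonnegative, nondecreasing function on subsets of $[U]$. Suppose $c>0$ and $\int_0^1\mathbb E\psi(\mathcal R_q)\,dq\le c$. Then for $p\in(0,1)$ and $y>0$,
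$$\Pr[\psi(\mathcal R_p)\ge cy]\le e\,p^{\,y-1}.$$

**Lemma 4.** The function $\phi(t)=\Phi(t^2)$ is convex and decreasing on $[0,\infty)$, and $\phi(t)\le e^{-t^2}$.

#### 3) Proving Theorem 2

Fix $\Lambda\ge1$ and $\epsilon\in(0,1)$, and set $p=e^{-\Lambda/h}$. We take $U$ large enough that $r\le U/2$ and $U\le d$.

List the request in uniformly random order as $S=(u_1,\dots,u_r)$. The decoder sees only the set $\mathcal S$. With $\mathcal R_p$ independent of $(\boldsymbol X,S)$, define
$$\mathcal Q^+=\mathcal R_p\cup\mathcal K(\mathcal S),\qquad \mathcal Q=\mathcal Q^+\setminus\mathcal S.$$
As predictors we take $\hat{\boldsymbol x}_u(\mathcal A)=\mathbb E[\boldsymbol x_u\mid W,\boldsymbol x_{\mathcal A}]$, for each deterministic $\mathcal A$.

**Step 1: Removing adaptivity.** We have
$$\Pr[\mathcal Q=\mathcal A\mid\boldsymbol X,S]=p^{|\mathcal A|-k}(1-p)^{U-r-|\mathcal A|}\,\mathbf 1\{\mathcal K(\mathcal S)\subseteq\mathcal A,\ \mathcal A\cap\mathcal S=\emptyset\}.\tag{8}$$
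The indicator is determined by $(S,\mathcal A,W,\boldsymbol x_{\mathcal A})$: run the decoder and check whether it ever asks for a user outside $\mathcal A$. Consequently, for $u\notin\mathcal Q$,
$$\mathbb E[\boldsymbol x_u\mid S,\mathcal Q,W,\boldsymbol x_{\mathcal Q}]=\hat{\boldsymbol x}_u(\mathcal Q).$$
The decoder's output is a function of these conditioning variables. Since conditional means minimize squared error,
$$\Delta\ge\frac1r\,\mathbb E\Big\|\sum_{j=1}^r\boldsymbol e_{u_j}(\mathcal Q)\Big\|^2.\tag{9}$$

**Step 2: The errors do not cancel.** Abbreviate $\boldsymbol e_u=\boldsymbol e_u(\mathcal Q)$. Let $\Gamma$ be the spectral norm of the matrix with columns $\boldsymbol e_u$, $u\notin\mathcal Q$. Step 1 and Jensen's inequality give $\mathbb E\Gamma\le2\,\mathbb E\|\boldsymbol X\|$.

To bound this, let $\boldsymbol G$ be a $d\times U$ standard Gaussian matrix, for which $\mathbb E\|\boldsymbol G\|\le\sqrt d+\sqrt U$ [19, Thm. 7.3.1]. Its columns have mean length at least $\sqrt{d-1}$. Conditioning on their directions and applying Jensen's inequality gives
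$$\mathbb E\|\boldsymbol X\|\le\frac{\sqrt d+\sqrt U}{\sqrt{d-1}}\le3.$$
Thus $\Pr[\Gamma>1/\epsilon]\le6\epsilon$.

The number $U-r-|\mathcal Q|$ is binomial, with mean $2n_0:=(1-p)(U-r-k)$. Since $1-p\ge1/(2h)$, we have $n_0\ge(U-r-k)/(4h)\to\infty$. So the event
$$\mathcal E=\{\Gamma\le1/\epsilon,\ \ U-r-|\mathcal Q|\ge n_0\}$$
has probability at least $1-6\epsilon-o(1)$. It depends only on $(\boldsymbol X,\mathcal Q)$.

Scan $u_1,\dots,u_r$, keeping a running sum $\boldsymbol a$ that starts at zero. If $|\langle\boldsymbol a,\boldsymbol e_{u_j}\rangle|\le\epsilon$, *accept* $u_j$ and add $\boldsymbol e_{u_j}$ to $\boldsymbol a$. Otherwise *reject* it. On $\mathcal E$, at every stage,
$$\sum_{u\notin\mathcal Q}\langle\boldsymbol a,\boldsymbol e_u\rangle^2\le\Gamma^2\|\boldsymbol a\|^2\le r\epsilon^{-4}.$$
Hence at most $r\epsilon^{-6}$ choices of the next user would be rejected.

Let $\Pr_0$ be the law of $(\boldsymbol X,S,\mathcal Q)$ when $\mathcal Q$ is instead $\mathcal R_p\setminus\mathcal S$. By (8), $\Pr\le p^{-k}\Pr_0\le e^{\Lambda r}\Pr_0$. Under $\Pr_0$, given $(\boldsymbol X,\mathcal Q)$, the tuple $S$ is uniform among tuples of distinct users outside $\mathcal Q$. On $\mathcal E$, each rejection then has conditional probability at most
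$$\nu:=\frac{r\epsilon^{-6}}{n_0}\le\frac{4\epsilon^{-6}(k+r)}{U-r-k}\to0.$$
A union bound over the rejected positions gives
$$\Pr[\mathcal E\text{ and at least }\epsilon^6r\text{ rejections}]\le\big(2e^\Lambda\nu^{\epsilon^6}\big)^r\to0.$$

Now suppose that $\mathcal E$ holds with fewer than $\epsilon^6r$ rejections. Let $\boldsymbol a$ and $\boldsymbol a'$ be the sums of the accepted and rejected errors. Then $\|\boldsymbol a\|\le\sqrt r/\epsilon$ and $\|\boldsymbol a'\|\le\epsilon^2\sqrt r$, so
$$\|\boldsymbol a+\boldsymbol a'\|^2\ge\|\boldsymbol a\|^2-2\epsilon r\ge\sum_{j\text{ accepted}}\|\boldsymbol e_{u_j}\|^2-4\epsilon r\ge\sum_{j=1}^r\min\{1,\|\boldsymbol e_{u_j}\|^2\}-5\epsilon r.$$
We have $\ell(\boldsymbol e_{u_j})\le\psi_{u_j}(\mathcal Q^+)$, and the law of $(\boldsymbol X,u_j,\mathcal Q^+)$ does not depend on $j$. Combining the above with (7) and (9) yields
$$\Delta\ge\mathbb E\,e^{-\psi_{u_1}(\mathcal Q^+)}-11\epsilon-o(1).\tag{10}$$

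**Step 3: The helper budget splits.** In this step $\boldsymbol X$ is fixed, so $\mathcal K(\cdot)$ and every $\psi_u$ are deterministic.

Given $S$, the law of $\mathcal Q^+$ has relative entropy $k\ln(1/p)$ with respect to that of $\mathcal R_p$. Hence $I(S;\mathcal Q^+)\le k\ln(1/p)$. Subadditivity of entropy and $H(S)\ge r\ln(U/2)$ give
$$rI(u_1;\mathcal Q^+)\le r\ln U-H(S\mid\mathcal Q^+)\le r\ln2+k\ln(1/p).$$
That is,
$$I(u_1;\mathcal Q^+)\le(h-1)\ln(1/p)+\ln2.\tag{11}$$

We next assign each user a share of the memory. For $\mathcal C\subseteq[U]$, put
$$c_u(\mathcal C):=\int_0^1\mathbb E\,\psi_u(\mathcal R_q\cup\mathcal C)\,dq,$$
which is nondecreasing in $\mathcal C$. Order the users by placing $\mathcal C$ first and sorting the rest by independent uniform times in $[0,1]$. For $u\notin\mathcal C$, the expected value of $\psi_u$ at the predecessors of $u$ is $c_u(\mathcal C)$. Therefore
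$$\sum_{u\notin\mathcal C}c_u(\mathcal C)\le\Psi.\tag{12}$$

Some helpers may be useful to many users at once, and we choose $\mathcal C$ to account for them. Let $m=\lceil e^{\Lambda^2}\rceil$. Let $\mathcal K',\mathcal K_1,\dots,\mathcal K_m$ be independent copies of $\mathcal K(\mathcal S)$, and let $u$ be an independent uniform user. By monotonicity and exchangeability,
$$\Pr\Big[c_u(\mathcal K')>c_u\Big(\bigcup_i\mathcal K_i\Big)\Big]\le\Pr\Big[c_u(\mathcal K')>\max_ic_u(\mathcal K_i)\Big]\le\frac1m.$$
So there is a set $\mathcal C=\mathcal C(\boldsymbol X)$ with $|\mathcal C|\le mk$ such that, writing $c_u=c_u(\mathcal C)$,
$$\Pr[c_u(\mathcal K')>c_u]\le1/m.\tag{13}$$

Define
$$V(u,\mathcal A):=\min\Big\{\Lambda^2,\ \frac{\Lambda\,\psi_u(\mathcal A)}{h\,c_u}\Big\}.$$
If $c_u=0$, then $\psi_u$ vanishes identically, and we set $V=0$.

The pair $(u,\mathcal R_p\cup\mathcal K')$ is distributed as the product of the marginals of $(u_1,\mathcal Q^+)$. Condition on $(u,\mathcal K')$, and apply Lemma 3 to $\psi_u(\cdot\cup\mathcal K')$ whenever $c_u(\mathcal K')\le c_u$ and $c_u>0$. With (13), this shows that under the product law
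$$\Pr[V\ge t]\le\frac{e^{1-t}}p+\frac1m\qquad(t>0).$$
Integrating against $e^t$ over $[0,\Lambda^2]$ gives $\mathbb E\,e^V\le(2+e\Lambda^2)/p$ under that law.

We now use the Donsker–Varadhan inequality $\mathbb E_PV\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^V$, with $P$ the joint law and $P'$ the product law. By (11) and $h\ln(1/p)=\Lambda$,
$$\mathbb E\,V(u_1,\mathcal Q^+)\le\Lambda+\ln(4+2e\Lambda^2)=:\Lambda'.\tag{14}$$

**Step 4: Combining the bounds.** Average over $\boldsymbol X$ again. Write $\psi=\psi_{u_1}(\mathcal Q^+)$ and $V=V(u_1,\mathcal Q^+)$, and let $\mathcal G=\{u_1\notin\mathcal C,\ V<\Lambda^2\}$. By (14),
$$\Pr[\mathcal G^c]\le\frac{mk}U+\frac{\Lambda'}{\Lambda^2}.$$
On $\mathcal G$ we have $\psi=h\,c_{u_1}V/\Lambda$. The Cauchy–Schwarz inequality, (12), (14) and Lemma 2 give
$$\Big(\mathbb E\big[\mathbf 1_{\mathcal G}\sqrt\psi\big]\Big)^2\le h\,\mathbb E\big[\mathbf 1\{u_1\notin\mathcal C\}c_{u_1}\big]\frac{\mathbb EV}{\Lambda}\le(z+o(1))\frac{\Lambda'}\Lambda.$$
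By Lemma 4 and Jensen's inequality,
$$\mathbb E\,e^{-\psi}\ge\mathbb E\,\phi\big(\mathbf 1_{\mathcal G}\sqrt\psi\big)-\Pr[\mathcal G^c]\ge\Phi\Big(\frac{z\Lambda'}\Lambda\Big)-\frac{\Lambda'}{\Lambda^2}-o(1).$$
Insert this into (10). Let $U\to\infty$, then $\epsilon\to0$, and then $\Lambda\to\infty$. Since $\Lambda'/\Lambda\to1$, we obtain $\liminf\Delta\ge\Phi(z)$.

**The case $k=0$.** Here $h=1$, and $\mathcal Q^+=\mathcal R_p$ is independent of $u_1$. For fixed $\boldsymbol X$, monotonicity gives $(1-p)\,\mathbb E\psi_u(\mathcal R_p)\le c_u(\emptyset)$. By (12) and Lemma 2,
$$\mathbb E\psi\le\frac{z+o(1)}{1-e^{-\Lambda}}.$$
Jensen's inequality in (10), followed by the same limits, gives $\liminf\Delta\ge e^{-z}$.

**The case $r=1$.** We use different predictors. Let $\hat{\boldsymbol x}_u(\mathcal A)$ be $\hat{\boldsymbol y}_{\{u\}}$ if $\mathcal K(\{u\})\subseteq\mathcal A$, and zero otherwise. As in Step 1, this is a function of $(W,\boldsymbol x_{\mathcal A})$.

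In a uniformly random ordering, $u$ follows all its helpers with probability $1/h$. Hence $\sum_u\ell(\boldsymbol x_u-\hat{\boldsymbol y}_{\{u\}})\le h\Psi$. By (7), Jensen's inequality and Lemma 2, $\Delta\ge e^{-z}-o(1)$. ∎

### C. Proofs of Auxiliary Lemmas

*1) Proof of Lemma 1.* Let $\boldsymbol\zeta_u$ be the chosen point minus $\boldsymbol y$. If the encoder's ball is empty, let it be an independent uniform vector in the ball of radius $\sqrt N$. In both cases it is uniform on that ball. Served users lie in different blocks, which gives independence.

We have $\hat{\boldsymbol s}_u=\boldsymbol s_u+\boldsymbol\zeta_u$ unless one of three events occurs.

- The encoder's ball is empty. This has probability $e^{-M}$.
- The chosen point lies outside the decoder's ball. This requires $\langle\boldsymbol s_u,\boldsymbol\zeta_u\rangle>\tau$. By the spherical cap bound [20, Lemma 2.2], the probability is at most $e^{-M\tau^2/(2N)}$.
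- Another point in the decoder's ball has the same label. Labels are independent of the points and of the encoder's choice, so the probability is at most $M\big((1+N+2\tau)/N\big)^{M/2}2^{-b}$.

For small $\tau$, all three are $e^{-\Omega(M)}$. The vector $\boldsymbol f_u=\hat{\boldsymbol s}_u-\boldsymbol s_u-\boldsymbol\zeta_u$ always has norm bounded by a constant, and the claim follows. ∎

*2) Proof of Lemma 2.* Fix a string $\omega\in\{0,1\}^B$, an ordering $\pi$, and for each $u$ a set $\mathcal A_u$ of predecessors of $u$. Evaluate the predictors with $\omega$ in place of the stored string, and put
$$Z=\prod_u\exp\Big(\frac d2\,\ell(\boldsymbol e_u(\mathcal A_u))\Big).$$

For any fixed $\boldsymbol v$, comparing volumes gives $\Pr[\|\boldsymbol x_u-\boldsymbol v\|^{-d}>t]\le1/t$. Hence
$$\mathbb E\exp\Big(\frac d2\,\ell(\boldsymbol x_u-\boldsymbol v)\Big)\le1+\int_1^{U^{d/2}}\frac{dt}t=1+\frac d2\ln U.\tag{15}$$

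The last user in $\pi$ belongs to no $\mathcal A_u$, and its factor in $Z$ is at most $U^{d/2}$. In the integral for $\mathbb EZ$, replace that user's vector by $\boldsymbol\sigma$. This change of variables has Jacobian one. Bound that user's density by $\mathbf 1\{\|\boldsymbol\sigma\|\le U\}$ divided by the volume of the unit ball.

For fixed $\boldsymbol\sigma$, integrate the other vectors in reverse order using (15). The remaining integral over $\boldsymbol\sigma$ contributes $U^d$. Thus
$$\mathbb EZ\le U^{3d/2}\Big(1+\frac d2\ln U\Big)^U.$$

There are at most $2^B\,U!\,2^{U^2}$ choices of $(\omega,\pi,(\mathcal A_u)_u)$, and $e^{d\Psi/2}$ is at most the sum of the corresponding $Z$. By Jensen's inequality,
$$\frac hU\mathbb E\Psi\le\frac{2hB\ln2}{Ud}+O\Big(\frac{hU}d\Big)+\frac{2h}d\ln\Big(1+\frac d2\ln U\Big)+\frac{3h\ln U}U.$$
The first term tends to $z$. The others vanish by A2; for the third, use $h^2\le hU=o(d)$. ∎

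*3) Proof of Lemma 3.* For an increasing event, let $F(q)$ be its probability under $\mathcal R_q$. We use the classical inequality [18, Sec. 2.5]
$$F(q^\beta)\le F(q)^\beta\qquad(\beta\ge1).\tag{16}$$
To verify it, induct on the number of elements. Let $F_1\ge F_0$ be the probabilities at $q$ given that the last element is present or absent. Then
$$F(q^\beta)\le F_0^\beta+(qF_1)^\beta-(qF_0)^\beta\le\big(F_0+q(F_1-F_0)\big)^\beta=F(q)^\beta.$$
The first inequality is the induction hypothesis, and the second is convexity of $t^\beta$.

Apply (16) to the event $\{\psi\ge cy\}$. If $F(p)=0$, there is nothing to prove. Otherwise write $F(p)=p^\xi$ with $\xi\ge0$. Then $F(q)\ge q^\xi$ for $q\ge p$. With $v=p^{\xi+1}$,
$$c\ge cy\int_p^1q^\xi\,dq=cy\,\frac{1-v}{\xi+1}.$$
It follows that
$$y\ln\frac1p\le\frac{\ln(1/v)}{1-v}\le\ln\frac1v+1.$$
So $v\le e\,p^y$, and $F(p)=v/p\le e\,p^{y-1}$. ∎

*4) Proof of Lemma 4.* The equation $e^{z_0}=1+2z_0$ says that the linear piece of $\phi$ is tangent to $e^{-t^2}$ at $\sqrt{z_0}$. The function $e^{-t^2}$ is convex for $t\ge1/\sqrt2$, and $z_0>1/2$. So $\phi$ is convex and decreasing, and $\phi(t)\le e^{-t^2}$ for $t\ge1/\sqrt2$. On $[0,1/\sqrt2]$, the difference $e^{-t^2}-\phi(t)$ is concave and nonnegative at both endpoints, hence nonnegative. ∎
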